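\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pcr}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf\Large Inconsistency at every sample size: sharp bounds\\ for the missing mass in feature models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a feature model, the missing mass is the conditional expected number of new features carried by the next observation. It is known that every estimator of the missing mass has, for some value of the parameter, a non-negligible relative error at infinitely many sample sizes. We study how badly an estimator can be made to fail at \emph{all} sample sizes under a single parameter. Let $C(\eps)$ be the optimal probability with which a relative error of at least $\eps$ can be forced in this sense. We prove that $1-C(\eps)$ has exact order $\eps\sqrt{\log(1/\eps)}$ as $\eps\downarrow0$, and that $C(\eps)$ is asymptotic to $\frac14(1-\eps)^2\log\frac1{1-\eps}$ as $\eps\uparrow1$. We also identify the feature probabilities on which failure at all large sample sizes can be forced: in decreasing order, each of them must be comparable to the sum of those that follow. On all other sequences, one fixed estimator is consistent along a subsequence. The same conclusions hold for species sampling models.
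\end{abstract}

\section{Introduction}

A feature model describes a population in which each individual carries finitely many features out of a countable collection $(F_j)_{j\ge1}$, for instance the variants present in a genome. Species sampling is the case of exactly one feature per individual. In the Bernoulli product model, the $i$-th observation $Y_i$ contains $F_j$ with an unknown probability $p_j$, independently over $i$ and $j$. Let $X_{n,j}$ count the occurrences of $F_j$ in $Y_1,\dots,Y_n$. Given this sample, the expected number of new features in $Y_{n+1}$ is the missing mass
\[
M_n=\sum_{j\ge1}p_j\ind{X_{n,j}=0}.
\]
Since $M_n\to0$, an estimator $\hat T_n$ is judged by the multiplicative loss $|\hat T_n/M_n-1|$. The Good--Turing estimator is consistent for this loss when the $p_j$'s are regularly varying; see \citet{OD12} and \citet{BBO17} for species and \citet{ABCF19} for features.

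Without assumptions on the $p_j$'s, consistency is impossible. For species sampling, \citet{MO19} proved that every estimator has, under some distribution, a loss above a small constant with a small constant probability, along a geometric sequence of sample sizes. \citet{ABCF21a} gave a Bayesian proof of the impossibility. For the Bernoulli product model, the main theorem of \citet{ABCF19} (see also \citealp{ABCF21b}) provides, for every estimator and $\eps<1/6$, a parameter under which
\begin{equation}\label{eq:old}
\limsup_{n\to\infty}\P\big(|\hat T_n/M_n-1|\ge\eps\big)>C
\end{equation}
for a constant $C>0$. The strongest result of this kind known to us is due to \citet[Theorem 2]{FN23}: in species sampling, the supremum over distributions of the left side of \eqref{eq:old} equals $1$, for every estimator and every $\eps<1$. They also show that the worst-case error probability is $1$ at each fixed $n\ge2$, when the distribution may depend on $n$. These statements leave open that an estimator might be consistent, under each parameter, along a subsequence depending on that parameter. \citet{MO19} conclude by asking how gracefully an estimator can fail.

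In this paper we replace the upper limit in \eqref{eq:old} by a lower limit, and even by an infimum over all $n\ge1$, and we do so for every $\eps\in(0,1)$. The optimal constant $C(\eps)$ then lies strictly between $0$ and $1$, and we determine its behaviour at both ends of the range:
\[
1-C(\eps)\asymp\eps\sqrt{\log(1/\eps)}\quad(\eps\downarrow0),\qquad
C(\eps)\simeq\frac{(1-\eps)^2}{4}\log\frac1{1-\eps}\quad(\eps\uparrow1).
\]
Here $\asymp$ denotes equality up to absolute constant factors, and $\simeq$ means that the ratio tends to one. If the tolerance tends to zero with $n$, however slowly, the error probability can be forced to tend to one along the whole sequence. We further give a necessary and sufficient condition on $(p_j)_{j\ge1}$ for every estimator to fail, under suitable labels, at all large sample sizes.

The lower bounds use fixed probabilities $p_j$; only the labels $F_j$ depend on the estimator. We choose them by Ramsey's theorem, so that the estimator can use nothing but their order. This reduction is adapted from lower bounds for algorithms \citep{Yao81,MSM85}. For small $\eps$ we then place many pairs of easily confused features at each dyadic scale and apply the concentration function inequality of \citet{Ess66}. One such pair per scale already appears in the dithered geometric distributions of \citet{MO19}. The upper bounds come from a single estimator which depends on the data only through the number of distinct features.

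Section \ref{sec:lower} states the main theorem and proves its lower bounds. Section \ref{sec:ineq} establishes concentration inequalities for $M_n$ at well-chosen sample sizes. Section \ref{sec:estimator} uses them to obtain the matching upper bounds and the characterization of the hard sequences. Section \ref{sec:ext} treats species sampling, and shows that arbitrarily large errors can be forced at almost all sample sizes.

\section{Failure of every estimator at every sample size}\label{sec:lower}

The parameter space $\Pcr$ consists of the pairs $(p,F)$, where $p=(p_j)_{j\ge1}$ is a summable sequence in $(0,1]$ and $F=(F_j)_{j\ge1}$ is a sequence of distinct labels in $[0,1]$. This is the model of \citet{ABCF19}, except that we exclude finite supports, under which $M_n$ eventually vanishes and the loss is undefined. Each $Y_i$ is a finite set of labels. An estimator $\hat T=(\hat T_n)_{n\ge1}$ is a sequence of measurable functions of $(Y_1,\dots,Y_n)$ with values in $[0,\infty)$.

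Feature $j$ is \emph{seen} if $X_{n,j}>0$, and $K_n$ is the number of seen features, which is almost surely finite. We write $p_{[1]}\ge p_{[2]}\ge\cdots$ for the sorted probabilities and $R_k=\sum_{j>k}p_{[j]}$, so that
\begin{equation}\label{eq:MR}
0<R_{K_n}\le M_n\le R_0 .
\end{equation}
Unless stated otherwise, $c$ and $c'$ are positive absolute constants whose values may change between occurrences. For $\eps\in(0,1)$ set
\[
e_n(\hat T,p,F,\eps)=\P_{p,F}\Big(\Big|\frac{\hat T_n}{M_n}-1\Big|\ge\eps\Big),\qquad
C(\eps)=\inf_{\hat T}\sup_{(p,F)\in\Pcr}\liminf_{n\to\infty}e_n(\hat T,p,F,\eps).
\]

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ we have $0<C(\eps)<1$. Moreover:
\begin{itemize}
\item[i.] there are absolute constants $c_1,c_2>0$ such that, for all $\eps\in(0,1/2]$,
\[
1-c_2\,\eps\sqrt{\log(1/\eps)}\ \le\ C(\eps)\ \le\ 1-c_1\,\eps\sqrt{\log(1/\eps)};
\]
\item[ii.] as $\eps\uparrow1$,
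\[
C(\eps)\simeq\frac{(1-\eps)^2}{4}\log\frac1{1-\eps}.
\]
\end{itemize}
All these assertions remain true if $\liminf_{n\to\infty}$ is replaced by $\inf_{n\ge1}$ in the definition of $C(\eps)$.
\end{theorem}

Since $C$ is nonincreasing, the first assertion follows from i.\ and ii. We prove the lower bounds with $\inf_{n\ge1}$ in this section, and the upper bounds with $\liminf_{n\to\infty}$ in Section \ref{sec:estimator}. We do not determine the leading constant in i.

Put $\Lambda(\eps)=(1+\eps)/(1-\eps)$. The loss is smaller than $\eps$ exactly when
\begin{equation}\label{eq:interval}
\frac{\hat T_n}{1+\eps}<M_n<\Lambda(\eps)\frac{\hat T_n}{1+\eps}.
\end{equation}
The problem is therefore to cover $M_n$ by an interval whose endpoints have ratio $\Lambda=\Lambda(\eps)$, and ii.\ says that $C(\eps)\simeq\Lambda^{-2}\log\Lambda$.

\subsection{Removing the information carried by the labels}

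The \emph{column} of feature $j$ is the vector $(\ind{F_j\in Y_i})_{i\le n}\in\{0,1\}^n$. List the columns in the order of $j$ and delete those that are zero. The result is a word $W_n$ of length $K_n$, and the joint law of $(W_n,M_n)$ does not depend on $F$. For $\lambda>1$ define
\[
\beta_n(p,\lambda)=\sup_g\P_p\big(g(W_n)\le M_n\le\lambda g(W_n)\big),
\]
where $g$ ranges over all positive functions on words.

\begin{lemma}\label{lem:ramsey}
Fix $p$, an estimator $\hat T$, a number $\eta>0$, and sequences $\eps_n\in(0,1)$ and $\lambda_n>\Lambda(\eps_n)$. There are distinct labels $F_j\in\{1,1/2,1/3,\dots\}$ and numbers $\eta_n\in[0,\eta]$ with $\eta_n\to0$ such that
\[
e_n(\hat T,p,F,\eps_n)\ge1-\beta_n(p,\lambda_n)-\eta_n\qquad\text{for every }n\ge1.
\]
\end{lemma}

\begin{proof}
We use the theorem of \citet{Ram30}: if the $r$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $r$-element subsets of one colour.

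We first discretize the estimator. Choose $r_n$ with $\P(K_n>r_n)\le\eta/(2n)$. Project $\hat T_n/(1+\eps_n)$ onto the interval $[R_{r_n}/\Lambda(\eps_n),R_0]$, and round the result down to an integer power of $\lambda_n/\Lambda(\eps_n)$. This defines a statistic $\tilde T_n$ with finitely many values. If $K_n\le r_n$ and the loss is smaller than $\eps_n$, then by \eqref{eq:MR} and \eqref{eq:interval} the projection has no effect, and
\begin{equation}\label{eq:disc}
\tilde T_n\le M_n\le\lambda_n\tilde T_n .
\end{equation}

Identify the label $1/u$ with the integer $u$. A sample of size $n$ is then the same thing as a pair $(B,w)$, where $B\subset\N$ is the finite set of seen labels and $w$ is the word of their columns, listed by increasing $u$. Let $\chi_n(B)$ be the function $w\mapsto\tilde T_n(B,w)$ on words of length $|B|$. For given $n$ and $|B|$, there are finitely many possibilities for $\chi_n(B)$.

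Choose integers $0=N_0<N_1<\cdots$ with $\sum_{i\le j}(1-p_i)^{N_j}\le\eta/(2j+2)$. Start from $U_0=\N$ and $u_0=0$. Given $U_{j-1}$ and $u_1<\dots<u_{j-1}$, finitely many applications of Ramsey's theorem produce an infinite set $U_j\subset U_{j-1}\cap(u_{j-1},\infty)$ such that, for each $n\in(N_{j-1},N_j]$ and each $r\le r_n$, the function
\[
\chi_n(\{u_1,\dots,u_{j-1}\}\cup B')
\]
is the same for all $r$-element subsets $B'$ of $U_j$. Put $u_j=\min U_j$ and $F_j=1/u_j$. Then $u_i\in U_j$ for all $i\ge j$.

Let $n\in(N_{j-1},N_j]$. Outside an event of probability at most $\eta_n:=\eta/(2n)+\eta/(2j)$, we have $K_n\le r_n$ and the first $j-1$ features are seen. In that case the sample is $(\{u_1,\dots,u_{j-1}\}\cup B',W_n)$, where $B'\subset U_j$ and $|B'|=K_n-j+1$. Hence $\tilde T_n=g_n(W_n)$ for a deterministic function $g_n$, and \eqref{eq:disc} gives the claim.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}.i}

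We need two inequalities. The first is due to \citet{Ess66}: if $X$ is a real random variable and $h>0$, then
\begin{equation}\label{eq:esseen}
\sup_x\P(x\le X\le x+h)\le c\,h\int_{-1/h}^{1/h}|\E e^{\mathrm{i}tX}|\,\mathrm dt .
\end{equation}
The second follows from the independence of the features:
\begin{equation}\label{eq:mgf}
\log\E e^{nM_n/2}\le\sum_je^{-np_j}(e^{np_j/2}-1)\le\sum_j\frac{np_j}2e^{-np_j/2}.
\end{equation}

\begin{proposition}\label{prop:small}
Let $\kappa=1/600$, and let $(m_k)_{k\ge0}$ be positive integers with $m_k\le m_{k+1}\le m_k+1$. There is a sequence $p$ such that, for all $\lambda>1$, $k\ge0$ and $2^k\le n<2^{k+1}$,
\[
\beta_n(p,\lambda)\le c\big((\lambda-1)\sqrt{m_k}+e^{-\kappa m_k/2}\big).
\]
\end{proposition}

\begin{proof}
\emph{Construction.} For $d\in[0,1]^m$ put
\[
\psi_d(t)=\prod_{i=1}^m\Big(1-\frac3{128}\sin^2\frac{td_i}2\Big).
\]
If the $d_i$'s are independent and uniform, then $\E\sin^2(td_i/2)=\frac12(1-\frac{\sin t}t)\ge\min(t^2,1)/14$. Therefore $\E\psi_d(t)\le\exp\{-\kappa m\min(t^2,1)\}$. Integrating in $t$, we find a deterministic $d^{(m)}\in[0,1]^m$ with
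\begin{equation}\label{eq:psi}
\int_{|t|\le e^{\kappa m/2}}\psi_{d^{(m)}}(t)\,\mathrm dt\le\sqrt{\frac\pi{\kappa m}}+2e^{-\kappa m/2}\le\frac c{\sqrt m}.
\end{equation}
Let $a_k=2^{-k-3}$. The sequence $p$ is the concatenation of blocks $k=0,1,\dots$, where block $k$ consists of the $m_k$ consecutive pairs
\[
\big(a_k,\ (1+d^{(m_k)}_i)a_k\big),\qquad i=1,\dots,m_k .
\]
It is summable. From now on fix $2^k\le n<2^{k+1}$, and write $m=m_k$, $a=a_k$ and $d=d^{(m)}$. Thus $1/8\le na<1/4$.

\emph{Size of $M_n$.} Block $l$ has at most $2m(1+|k-l|)$ terms, and they satisfy $2^{k-l-3}\le np_j\le2^{k-l-1}$. So the right side of \eqref{eq:mgf} is at most $cm$, and Markov's inequality gives an absolute constant $c_0$ with
\begin{equation}\label{eq:size}
\P(M_n/a>c_0m)\le e^{-m}.
\end{equation}

\emph{Conditional spread of $M_n$.} Call a pair of block $k$ \emph{ambiguous} if its two features together occur exactly once in the sample. The pairs are ambiguous independently of each other. Writing $b=(1+d_i)a$, the $i$-th pair is ambiguous with probability at least
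\[
n(a+b)(1-a)^n(1-b)^n\ge n(a+b)\big(1-n(a+b)\big)\ge1/16 .
\]
Let $\mathcal G$ be generated by the set $\mathcal A$ of ambiguous pairs, the observation in which each of them occurs, and the columns of all features outside these pairs. The two features of a pair are adjacent, so $W_n$ is $\mathcal G$-measurable. Furthermore
\[
M_n/a=V+\sum_{i\in\mathcal A}d_i\xi_i,
\]
where $V$ is $\mathcal G$-measurable and $\xi_i$ indicates that the first feature of pair $i$ is the seen one. Given $\mathcal G$, the $\xi_i$'s are independent. Their means $w_i$ satisfy
\[
\frac{1-w_i}{w_i}=\frac{b/(1-b)}{a/(1-a)}\in[1,3],
\]
so that $4w_i(1-w_i)\ge3/4$. The conditional characteristic function of $d_i\xi_i$ thus has modulus
\[
\big(1-4w_i(1-w_i)\sin^2(td_i/2)\big)^{1/2}\le1-\tfrac38\sin^2(td_i/2).
\]
Averaging over $\mathcal A$ yields $\E\big|\E[e^{\mathrm{i}tM_n/a}\mid\mathcal G]\big|\le\psi_d(t)$.

Take $h=c_0(\lambda-1)m+e^{-\kappa m/2}$. If $g(W_n)\le M_n\le\lambda g(W_n)$ and $M_n/a\le c_0m$, then $M_n/a$ belongs to the $\mathcal G$-measurable interval $[g(W_n)/a,\,g(W_n)/a+h]$. Apply \eqref{eq:esseen} conditionally on $\mathcal G$ and take expectations. Since $1/h\le e^{\kappa m/2}$, the bounds \eqref{eq:psi} and \eqref{eq:size} give $\beta_n(p,\lambda)\le e^{-m}+ch/\sqrt m$, as required.
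\end{proof}

For $\eps\le1/2$ we have $\Lambda(\eps)<1+5\eps$. Use Proposition \ref{prop:small} with the constant sequence $m_k=\lceil(2/\kappa)\log(1/\eps)\rceil$, and Lemma \ref{lem:ramsey} with $\eps_n=\eta=\eps$ and $\lambda_n=1+5\eps$. For every estimator we obtain a parameter with $e_n\ge1-c_2\eps\sqrt{\log(1/\eps)}$ for all $n\ge1$. This is the lower bound in i. Letting $m_k$ grow gives the following consequence.

\begin{corollary}
For every sequence of positive numbers $\eps_n\to0$ and every estimator $\hat T$, there is $(p,F)\in\Pcr$ such that
\[
\lim_{n\to\infty}\P_{p,F}\big(|\hat T_n/M_n-1|\ge\eps_n\big)=1.
\]
\end{corollary}

\begin{proof}
By enlarging $\eps_n$ and changing finitely many terms, we may assume that it is nonincreasing and at most $1/2$. Set $m_0=1$ and $m_{k+1}=\min\{m_k+1,\lfloor1/\eps_{2^{k+1}}\rfloor\}$. This sequence is nondecreasing and unbounded, and $\eps_n\le1/m_k$ for $n\ge2^k$. Proposition \ref{prop:small} gives $\beta_n(p,1+5\eps_n)\to0$, and Lemma \ref{lem:ramsey} concludes the proof.
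\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}.ii}

\begin{proposition}\label{prop:large}
Let $\rho=\lambda+1$ and $p_j=\rho^{1/2-j}$. As $\lambda\to\infty$,
\[
\inf_{n\ge1}\big(1-\beta_n(p,\lambda)\big)\ge(1-o(1))\frac{\log\lambda}{\lambda^2}.
\]
\end{proposition}

\begin{proof}
Let $j$ be the first index for which $x:=np_j\le\log\rho$. Then $x\ge(\log\rho)/\rho$: this follows from minimality if $j>1$, and from $x\ge\rho^{-1/2}$ if $j=1$.

Let $E$ be the event that the seen features are exactly $1,\dots,j$, and $E'$ the event that they are exactly $1,\dots,j-1,j+1$. On $E$ we have $M_n=p_j/\lambda$, while on $E'$ we have $M_n>p_j$. No interval $[g,\lambda g]$ contains both values. For each word $w$ of length $j$ we also have $\P(E',W_n=w)\le\P(E,W_n=w)$, because the ratio of these probabilities is a positive power of $p_{j+1}(1-p_j)/(p_j(1-p_{j+1}))<1$. Summing over $w$ gives
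\[
1-\beta_n(p,\lambda)\ge\P(E')\ge\Big(1-\sum_{i<j}e^{-np_i}\Big)(1-p_j)^n\big(1-e^{-x/\rho}\big)(1-nR_{j+1}).
\]
The following estimates are uniform in $n$. We have $\sum_{i<j}e^{-np_i}\le\sum_{r\ge0}\rho^{-\rho^r}=o(1)$ and $nR_{j+1}=x/(\rho\lambda)=o(1)$. Next, $(1-p_j)^n\ge e^{-x/(1-p_j)}=(1-o(1))e^{-x}$, since $xp_j\le\rho^{-1/2}\log\rho$. Finally, $1-e^{-x/\rho}=(1-o(1))x/\rho$. Hence $\P(E')\ge(1-o(1))xe^{-x}/\rho$.

On $[(\log\rho)/\rho,\log\rho]$ the function $xe^{-x}$ is smallest at an endpoint. At both endpoints it is asymptotic to $(\log\rho)/\rho$.
\end{proof}

Lemma \ref{lem:ramsey}, with $\eps_n=\eps$, $\lambda_n=\lambda=\Lambda(\eps)+1$ and $\eta=\lambda^{-2}$, now gives the lower bound in ii.\ at every $n\ge1$.

\section{Concentration of the missing mass along subsequences}\label{sec:ineq}

For the upper bounds we must find, for each $p$, sample sizes at which $M_n$ is comparatively easy to predict. The delicate case is the following.

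\begin{definition}
The sequence $p$ is of \emph{geometric type} if
\[
0<\liminf_{k\to\infty}\frac{p_{[k]}}{R_k}\le\limsup_{k\to\infty}\frac{p_{[k]}}{R_k}<\infty.
\]
\end{definition}

In this section and the next we number the features so that $p$ is nonincreasing. Define
\[
D_l=\#\{j:2^{-l-1}<p_j\le2^{-l}\},\qquad D=\limsup_{l\to\infty}D_l,\qquad
H=\limsup_{k\to\infty}\frac{R_{k-1}}{R_k}=1+\limsup_{k\to\infty}\frac{p_k}{R_k}.
\]
Note that $D\ge1$. If $D<\infty$, then $D_l\le D$ for all large $l$, with equality infinitely often. In that case $[x,2x]$ contains at most $2D$ terms of $p$ for all small $x$, and so
\begin{equation}\label{eq:Rp}
R_k\le4Dp_k\quad\text{for all large }k.
\end{equation}
Conversely, if $k$ is the first index counted by $D_l$, then $D_l\le1+2R_k/p_k$. Thus $p$ is of geometric type if and only if $D<\infty$ and $H<\infty$.

At $n=2^l\ge2$, each feature counted by $D_l$ has $np_j>1/2$ and is unseen with probability at least $1/4$. In particular,
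\begin{equation}\label{eq:meanlow}
n\E M_n\ge D_l/8\qquad\text{for }n=2^l\ge2.
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose that $D<\infty$, and let $k_n=\#\{j:np_j>1\}$. There is an absolute constant $A$ such that, for all large $n$, each of
\[
n\E M_n,\qquad n^2\Var M_n,\qquad\log\E e^{nM_n/2},\qquad\E|K_n-k_n|,\qquad-\log\P(M_n=R_{k_n})
\]
is at most $AD$. Moreover, if $k\to\infty$ and $n=n(k)$ satisfies $np_k\ge1$, then
\begin{equation}\label{eq:head}
\P(\text{some feature }j\le k\text{ is unseen})\le4De^{-np_k}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(x)=x\ind{x\le1}+e^{-x/4}\ind{x>1}$. Any fixed finite set of features contributes $o(1)$ to $\sum_j\phi(np_j)$. Grouping the others into dyadic classes shows that this sum is at most $cD$ for large $n$.

The first four quantities are bounded by $\sum_jf(np_j)$, where $f(x)$ is respectively $xe^{-x}$, $x^2e^{-x}$, $(x/2)e^{-x/2}$ and $x\ind{x\le1}+e^{-x}\ind{x>1}$. In each case $f\le c\phi$. For the fifth, use $1-u\ge e^{-2u}$ on $[0,1/2]$: for $n\ge2$, the probability that exactly the first $k_n$ features are seen is at least
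\[
\exp\Big\{-2\sum_{j\le k_n}e^{-np_j}-2\sum_{j>k_n}np_j\Big\}.
\]
Finally, group the terms $p_j\ge p_k$ into the intervals $[2^rp_k,2^{r+1}p_k)$. The left side of \eqref{eq:head} is then at most $2D\sum_{r\ge0}e^{-2^rnp_k}+o(1)\le4De^{-np_k}+o(1)$.
\end{proof}

We now consider intervals that depend on the data only through $K_n$. Put
\[
\gamma_n(p,\lambda)=\sup_g\P_p\big(g(K_n)\le M_n\le\lambda g(K_n)\big),
\]
where $g$ ranges over the positive functions on $\{0,1,\dots\}$. For short intervals there are two cases. If $D$ is small, the law of $M_n$ has a large atom; if $D$ is large, its relative fluctuations are small.

\begin{proposition}\label{prop:upsmall}
If $D<\infty$ and $\eps\in(0,1/2]$, then $\limsup_n\gamma_n(p,1+\eps)\ge c\,\eps\sqrt{\log(1/\eps)}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:basic}, $\gamma_n(p,1+\eps)\ge e^{-AD}$ for large $n$. Since $\eps\sqrt{\log(1/\eps)}\le\sqrt\eps\le1$, this suffices when $D\le1024A$ or $AD\le\frac12\log(1/\eps)$.

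Otherwise put $s=16\sqrt{A/D}\le1/2$, and take large $n=2^l$ with $D_l=D$. By \eqref{eq:meanlow}, Lemma \ref{lem:basic} and Chebyshev's inequality, $M_n/\E M_n\in[1-s,1+s]$ with probability at least $3/4$. This range is covered by at most $1+6s/\eps$ intervals with endpoint ratio $1+\eps$. One of them has probability at least $c\min(1,\eps\sqrt D)\ge c'\eps\sqrt{\log(1/\eps)}$.
\end{proof}

The next result shows that the geometric sequence of Proposition \ref{prop:large} is asymptotically the worst case for long intervals.

\begin{proposition}\label{prop:uplarge}
As $\lambda\to\infty$,
\[
\sup_{p\text{ of geometric type}}\ \liminf_{n\to\infty}\big(1-\gamma_n(p,\lambda)\big)\le(1+o(1))\frac{\log\lambda}{\lambda^2}.
\]
\end{proposition}

\begin{proof}
We take $\lambda$ larger than an absolute constant. All terms $o(\cdot)$ in this proof refer to $\lambda\to\infty$ and do not depend on $p$.

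Suppose first that $D>(\log\lambda)^2$, and take large $n=2^l$ with $D_l=D$. By Hoeffding's inequality, at least $D/8$ of the features counted by $D_l$ are unseen, except with probability $e^{-D/32}$. In that case $nM_n\ge D/16$. By Lemma \ref{lem:basic}, $\P(nM_n>\lambda D/16)\le e^{AD-\lambda D/32}\le e^{-D}$. The constant $g=D/(16n)$ therefore fails with probability at most $2e^{-D/32}=o(\lambda^{-2})$.

Assume from now on that $D\le(\log\lambda)^2$, and choose $g(k)=R_k$. By \eqref{eq:MR}, the failure event is
\[
E_n=\{M_n>\lambda R_{K_n}\}.
\]

\emph{A bound given the first unseen feature.} Let $I$ be the index of the first unseen feature. Fix $i$, and let $\tau\ge i$ be the first index with $R_\tau<R_{i-1}/\lambda$. On $E_n\cap\{I=i\}$ we have $M_n\le R_{i-1}$, hence $K_n\ge\tau$. If $0\le s\le\tau-i$, at most $\tau-s-1$ of the first $\tau-s$ features are seen. So the $(s+1)$-th largest seen index exceeds $\tau-s$.

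The features with index greater than $i$ are independent of $\{I=i\}$, and feature $j$ is seen with probability at most $np_j$. A union bound over the $r$ largest seen indices gives
\begin{equation}\label{eq:union}
\P(E_n,\,I=i)\le\P(I=i)\prod_{s=0}^{r-1}nR_{\tau-s},\qquad1\le r\le\tau-i+1.
\end{equation}
Suppose that $R_{l-1}/R_l\le h$ for all $l\ge i$, and that $h^{r-1}\le\lambda$. Then $R_{i+r-2}\ge R_{i-1}/\lambda$, so $r\le\tau-i+1$. In addition, $R_{\tau-s}\le h^sR_{i-1}/\lambda$ for $s<r$. The product in \eqref{eq:union} is then at most $h^{r(r-1)/2}(nR_{i-1}/\lambda)^r$.

\emph{Choice of the sample sizes.} Let $k\to\infty$ along a sequence with $R_{k-1}/R_k\to H$, and put $n=\lceil x/p_k\rceil$, where $x\ge1$ is specified below. Then
\[
nR_k\to y:=\frac x{H-1}\le4Dx,
\]
the inequality being a consequence of \eqref{eq:Rp}. By \eqref{eq:head}, and by summing \eqref{eq:union} over $i>k$, we have along this sequence
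\begin{equation}\label{eq:two}
\limsup\P(I\le k)\le4De^{-x},\qquad
\limsup\P(E_n,\,I>k)\le h^{r(r-1)/2}(y/\lambda)^r,
\end{equation}
whenever $h>H$ and $h^{r-1}\le\lambda$.

\emph{Case $H<\lambda^{1/4}$.} Take $x=3\log\lambda$, $h=\lambda^{1/4}$ and $r=3$. Since $y\le12(\log\lambda)^3$, the two bounds in \eqref{eq:two} add up to $4D\lambda^{-3}+y^3\lambda^{-9/4}=o(\lambda^{-2})$.

\emph{Case $\lambda^{1/4}\le H<\lambda$.} Take $x=3\log\lambda$, $h=\min(2H,\lambda)$ and $r=2$. The two bounds add up to at most
\[
\frac{4D}{\lambda^3}+\frac{18H(\log\lambda)^2}{(H-1)^2\lambda^2}=o(\lambda^{-2}).
\]

\emph{Case $H\ge\lambda$.} Take $x=\log\lambda+3\log\log\lambda$ and $r=1$. Then $y\le x/(\lambda-1)$ and $4De^{-x}\le4/(\lambda\log\lambda)$. We split the event $E_n\cap\{I\le k\}$ into two parts. By independence, the probability that $I\le k$ and some feature $j>k$ is seen is at most $\P(I\le k)\,nR_k$. If $I\le k$ and no such feature is seen, then $K_n\le k-1$, so $E_n$ implies $nM_n>\lambda np_k\ge\lambda$. By Lemma \ref{lem:basic}, this has probability at most $e^{AD-\lambda/2}$. Altogether,
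\[
\limsup\P(E_n)\le\frac y\lambda+\frac{4y}{\lambda\log\lambda}+e^{AD-\lambda/2}\le(1+o(1))\frac{\log\lambda}{\lambda^2}.\qedhere
\]
\end{proof}

\section{An estimator attaining the bounds}\label{sec:estimator}

The intervals of Section \ref{sec:ineq} depend on $p$. However, a short list of rules approximates all of them, and an estimator can run through this list before the missing mass has time to change. The resulting estimator is not meant for practical use: its purpose is to show that the bounds of Section \ref{sec:lower} are sharp.

For a large integer $q$, put $s_q=\lfloor\sqrt{\log q}\rfloor$, $b_q=\lfloor(\log q)^3\rfloor$ and
\[
G_q=\{e^{-i/s_q}:i=0,1,\dots,b_q\}.
\]
A \emph{rule of level $q$} is a function $f:\{0,1,\dots\}\to G_q$ that is constant outside a subset of $\{0,\dots,b_q\}$ with at most $s_q$ elements. There are at most $(b_q+1)^{2s_q+1}$ such rules, which is less than $2q+1$ for all large $q$. For these $q$, assign each rule $f$ of level $q$ to a different sample size $n\in[q^2,(q+1)^2)$, and set
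\[
T^*_n=f(K_n).
\]
At all unassigned sample sizes set $T^*_n=1$.

\begin{proposition}\label{prop:scan}
Let $(p,F)\in\Pcr$.
\begin{itemize}
\item[i.] If $p$ is of geometric type and $1<\lambda<\Lambda(\eps)$, then
\[
\liminf_{n\to\infty}e_n(T^*,p,F,\eps)\le\liminf_{n\to\infty}\big(1-\gamma_n(p,\lambda)\big).
\]
\item[ii.] If $p$ is not of geometric type, then $T^*_n/M_n\to1$ in probability along a deterministic subsequence.
\end{itemize}
\end{proposition}

\begin{proof}
Given a large $n$, let $q=\lceil\sqrt n\rceil$. Every rule of level $q$ is used at some $n'\in[n,n+4\sqrt n+4]$. The ratio of consecutive points of $G_q$ tends to one, and $\min G_q$ is eventually smaller than any fixed negative power of $n$.

i. Choose $g$ within $1/n$ of the supremum defining $\gamma_n(p,\lambda)$, and let $J=\{k\ge0:|k-k_n|\le s_q/3\}$. Since $D<\infty$, we have $k_n=O(\log n)$. Thus, for large $n$, $J$ is a subset of $\{0,\dots,b_q\}$ with at most $s_q$ elements. Since $H<\infty$, there is $a=a(p)$ such that $R_k\ge n^{-a}$ for all $k\in J$ and all large $n$. By Lemma \ref{lem:basic} and \eqref{eq:MR}, with probability tending to one,
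\begin{equation}\label{eq:typical}
K_n\in J\qquad\text{and}\qquad n^{-a}\le M_n\le1/2.
\end{equation}
For each $k\in J$ with $n^{-a}/\lambda\le g(k)\le1/2$, choose
\[
f(k)\in G_q\cap\big((1-\eps)\lambda g(k),\,(1+\eps)g(k)\big).
\]
This is possible for large $n$, because the endpoints of the interval have the fixed ratio $\Lambda(\eps)/\lambda>1$. Set $f(k)=1$ for all other $k$. Then $f$ is a rule of level $q$. Under \eqref{eq:typical}, the inequalities $g(K_n)\le M_n\le\lambda g(K_n)$ imply $|f(K_n)/M_n-1|<\eps$.

Let $n'$ be the sample size at which $f$ is used. The probability that a new feature appears between $n$ and $n'$ is at most $(n'-n)\E M_n=O(n^{-1/2})$. Hence $e_{n'}(T^*,p,F,\eps)\le1-\gamma_n(p,\lambda)+o(1)$, which proves i.

ii. Suppose first that $D=\infty$, and put $\mu_n=\E M_n=\sum_jp_j(1-p_j)^n$. By \eqref{eq:meanlow}, the sequence $n\mu_n$ is unbounded. Along its record times we have $n\mu_n\to\infty$ and $(n-1)\mu_{n-1}\le n\mu_n$. Since $(\mu_n)$ is convex, at these times
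\[
\Var M_n\le\sum_jp_j^2(1-p_j)^n=\mu_n-\mu_{n+1}\le\mu_{n-1}-\mu_n\le\frac{\mu_n}{n-1}.
\]
Thus $M_n/\mu_n\to1$ in probability along the record times. As $1/n\le\mu_n\le1$ at large record times, there are constant rules $f$ of level $q$ with $f/\mu_n\to1$. At the corresponding $n'$ we have $M_{n'}\le M_n$ and, again by convexity,
\[
\E(M_n-M_{n'})\le(n'-n)\frac{\mu_n}{n-1}=o(\mu_n).
\]
So $T^*_{n'}/M_{n'}\to1$ in probability.

It remains to consider $D<\infty$ and $H=\infty$. Let $k\to\infty$ with $p_k/R_k\to\infty$, and put $n=\lceil(p_kR_k)^{-1/2}\rceil$. Then $np_k\to\infty$, $nR_k\to0$ and $R_k\ge n^{-2}$. Choose constant rules $f$ of level $q$ with $f/R_k\to1$. At the corresponding $n'$, the bound \eqref{eq:head} and $n'R_k\to0$ show that exactly the first $k$ features are seen with probability tending to one. On this event $M_{n'}=R_k$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
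We bound $C(\eps)$ using $T^*$. If $p$ is not of geometric type, then $\liminf_ne_n(T^*,p,F,\eps)=0$ by Proposition \ref{prop:scan}.ii. Otherwise we apply Proposition \ref{prop:scan}.i. With $\lambda=1+\eps$, Proposition \ref{prop:upsmall} gives the upper bound in i. With $\lambda=\Lambda(\eps)-1$, Proposition \ref{prop:uplarge} gives $C(\eps)\le(1+o(1))\Lambda(\eps)^{-2}\log\Lambda(\eps)$ as $\eps\uparrow1$. Since $\Lambda(\eps)\simeq2/(1-\eps)$, this is the upper bound in ii.
\end{proof}

We can now identify the sequences on which failure at all large sample sizes can be forced.

\begin{theorem}\label{thm:char}
For a summable sequence $p$ in $(0,1]$, the following are equivalent:
\begin{itemize}
\item[i.] $p$ is of geometric type;
\item[ii.] there is $\eps>0$ such that every estimator $\hat T$ satisfies $\liminf_ne_n(\hat T,p,F,\eps)\ge\eps$ for some labels $F$;
\item[iii.] for every estimator $\hat T$ there are labels $F$ under which no subsequence of $\hat T_n/M_n$ converges to $1$ in probability.
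\end{itemize}
\end{theorem}

\begin{proof}
Clearly ii.\ implies iii., and iii.\ implies i.\ by Proposition \ref{prop:scan}.ii. Assume i. In the rest of this proof $n$ is large, and $c>0$ may depend on $p$.

By \eqref{eq:Rp} and $H<\infty$, we have $\inf_kp_{k+1}/p_k>0$. Hence the first index $k$ with $np_k\le1/4$ satisfies $np_k\ge c$. At most $2D$ terms lie in $[p_k/2,p_k]$, so there is $j\ge k$ with $p_j\ge p_k/2$ and $p_j-p_{j+1}\ge p_k/(4D)$. For this index,
\[
c\le np_{j+1}\le np_j\le1/4,\qquad n(p_j-p_{j+1})\ge c.
\]
Condition on the columns of all features other than $j$ and $j+1$. By Lemma \ref{lem:basic}, their contribution $V$ to $M_n$ is at most $2AD/n$ with probability at least $1/2$.

For each $i\le n$, consider the two outcomes in which features $j$ and $j+1$ together occur exactly once, in observation $i$. They give the same word $W_n$, and each has probability at least $p_{j+1}/2$. Their missing masses are $V+p_j$ and $V+p_{j+1}$. When $V\le2AD/n$, the ratio of these values exceeds some $\lambda>1$ that depends only on $p$. Summing over $i$ gives $1-\beta_n(p,\lambda)\ge np_{j+1}/4\ge c$. Lemma \ref{lem:ramsey} then yields ii.\ for any $\eps\le c$ with $\Lambda(\eps)<\lambda$.
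\end{proof}

\section{Two extensions}\label{sec:ext}

\subsection{Species sampling models}

In species sampling, $\sum_jp_j=1$ and each observation consists of a single label, equal to $F_j$ with probability $p_j$. All the definitions above carry over.

\begin{proposition}
Theorem \ref{thm:main}, with $C(\eps)$ defined through $\liminf_{n\to\infty}$, and Theorem \ref{thm:char} also hold for species sampling.
\end{proposition}

\begin{proof}
We compare the two models for sequences satisfying $\sum_{i\ge j}p_i=O(p_j)$. These include the nonincreasing sequences with $D<\infty$, and those of Proposition \ref{prop:small} with constant $m_k$. Let $J+1$ be the first index with $p_{J+1}<n^{-3/4}$. Call the first $J$ features the head and the others the tail.

In either model, the whole head is seen except with probability at most $Je^{-n^{1/4}}=o(1)$. The tail has mass $r=O(n^{-3/4})$. In either model, one observation has no tail feature with probability at least $1-r$, and has $j$ as its only tail feature with probability at least $p_j(1-r)$. These lower bounds sum to $1-r^2$. The two laws of the tail columns are therefore within $nr^2=o(1)$ in total variation.

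\emph{Upper bounds.} If $D<\infty$, the comparison shows that the two laws of $(K_n,M_n)$ are within $o(1)$ in total variation. So all conclusions about $T^*$ carry over. If $D=\infty$, the proof of Proposition \ref{prop:scan}.ii applies unchanged. Indeed $\mu_n$ is the same, and the variance bound holds because the events $\{X_{n,j}=0\}$ are negatively correlated: $(1-p_i-p_j)^n\le(1-p_i)^n(1-p_j)^n$.

\emph{Lower bounds.} The proof of Lemma \ref{lem:ramsey} does not use independence between features, so it suffices to transfer the bounds on $\beta_n$. If necessary, replace a finite initial segment of $p$ by one term, so that the sum becomes one. For large $n$ this leaves the tail unchanged.

Under species sampling, the conditional law of the head columns given the tail columns depends only on which observations lie in the tail. This set is determined by the word of the tail. When the whole head is seen, $M_n$ is the missing mass of the tail. Hence, up to $o(1)$, the value of $\beta_n$ for species sampling is at most the corresponding value for the tail alone. By the total variation bound, the latter is the same in both models up to $o(1)$. In the feature model it is at most $\beta_n(p,\lambda)+o(1)$, because with probability tending to one the word of the tail is obtained by deleting the first $J$ columns of $W_n$.
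\end{proof}

\subsection{Arbitrarily large errors at almost all sample sizes}

Theorem \ref{thm:main} shows that, for a fixed tolerance, the error probability cannot be forced to tend to one along all sample sizes. It can along a set $S\subset\N$ of logarithmic density one, that is, a set with $\sum_{n\in S,\,n\le N}1/n\simeq\log N$. The next statement, for the Bernoulli product model, is a stronger counterpart of \citet[Theorem 2]{FN23}. Its proof averages over a prior, as in that paper and in \citet{ABCF19}.

\begin{proposition}
Let $F_j=1/j$. For every estimator $\hat T$ there are a decreasing sequence $p$ and a set $S$ of logarithmic density one such that $|\log(\hat T_n/M_n)|\to\infty$ in probability as $n\to\infty$ in $S$.
\end{proposition}

\begin{proof}
Let $p_j=e^{-t_j}$, where the $t_j$'s are independent and $t_j$ is uniform on $[j^2,j^2+j]$. Then $t_{j+1}-t_j\ge2$, so $\sum_{i\ge j}p_i\le2p_j$. For large $n$ put $l=\lfloor\sqrt{\log n}\rfloor$ and, with $\log0=-\infty$,
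\[
\alpha_n(p)=\P_p\big(|\log(\hat T_n/M_n)|\le\sqrt l\big).
\]
We work under the joint law of $p$ and the sample. Only $t_l$ and $t_{l+1}$ can be within $\sqrt l$ of $\log n$, and this happens with probability $O(l^{-1/2})$. If it does not happen, then except with conditional probability $l\exp(-e^{\sqrt l})+2e^{-\sqrt l}$ the seen features are exactly $1,\dots,j-1$. Here $j\in\{l,l+1\}$ is the first index with $t_j>\log n$.

On this event $p_j\le M_n\le2p_j$ and $\hat T_n=\hat T^{(j)}_n$, where $\hat T^{(j)}_n$ is the value of the estimator on the sample restricted to the first $j-1$ features. For each fixed $j$, the variable $\hat T_n^{(j)}$ is independent of $t_j$. Consequently
\[
\E\alpha_n(p)\le O(l^{-1/2})+\sum_{j=l}^{l+1}\P\big(|\log\hat T_n^{(j)}+t_j|\le\sqrt l+1\big)=O\big((\log n)^{-1/4}\big).
\]
It follows that $\sum_n\alpha_n(p)/(n(\log n)^{7/8})<\infty$ for almost every $p$. Fix such a $p$, and let $S=\{n:\alpha_n(p)\le(\log n)^{-1/8}\}$. Then $\alpha_n(p)\to0$ along $S$, and $\sum_{n\ge2,\,n\notin S}1/(n\log n)<\infty$. By Kronecker's lemma, $S$ has logarithmic density one.
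\end{proof}

\end{document}
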